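# Clustering Mixtures of Discrete Distributions: The SVD Step in Mitra's Algorithm Costs a Factor √k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitra's algorithm clusters a mixture of $k$ Bernoulli product distributions by a rank-$k$ SVD, $k$-means, and nearest-center assignment. The guarantee of Seif and Chen requires a squared separation of $k$ times the noise level. We determine the correct power of $k$. A factor $\sqrt k$ always suffices, and their density assumption can be dropped. Conversely, we construct a bipartite stochastic block model that has a factor $\sqrt k/\log^8k$ and on which the algorithm merges two clusters with probability tending to one. The loss is caused by the SVD: with that step deleted, the algorithm needs no factor of $k$.

## 1 Introduction

A standard way to cluster high-dimensional data is to project it onto its top $k$ singular vectors and run $k$-means. Mitra [1] showed that this, followed by nearest-center assignment of fresh samples, exactly clusters well-separated mixtures of discrete distributions. Neumann [2] applied the algorithm to the bipartite stochastic block model (B-SBM).

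Seif and Chen [3] refined the analysis. For a data matrix $A$ with $m$ rows, smallest mixing weight $w_{\min}$ and separation $\Delta$, their main condition is
$$\Delta^2\gtrsim k\cdot\frac{\|A-\mathbb EA\|^2}{w_{\min}m}.\tag{1}$$
We show that $k$ can be replaced by $\sqrt k$ in (1), and that the exponent $1/2$ cannot be lowered, even for the B-SBM.

### 1.1 Related Work

The factor $k$ comes from McSherry's Frobenius-norm bound for the truncated SVD [4]. It appears in [1, 3], in the center separation of Awasthi and Sheffet [5], who improved the $k^2$ of Kumar and Kannan [6], and in the general guarantee of Zhang and Zhou [7, Proposition 3.1]. Other algorithms avoid it in related models, notably Vu's projection of held-out columns [8] and the relaxed $k$-means analyzed by Giraud and Verzelen [9]. Our upper bound borrows the matrix form of the $k$-means objective used in [9], and adds control of the truncation error.

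On the negative side, Florescu and Perkins [10] showed that the SVD fails in lopsided two-community models when degree fluctuations dominate the signal. Cohen et al. [11] showed that rank $\lceil k/\epsilon\rceil$ is needed to preserve the $k$-means cost to within $1+\epsilon$. We know of no earlier mixture of product distributions that forces a growing power of $k$ in (1) for Mitra's algorithm.

## 2 Setup

**Notation:** $N=m+n$, and "with high probability" (w.h.p.) means with probability $1-O(N^{-10})$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants. The norm $\|\cdot\|$ is Euclidean or spectral, and $O(\cdot)$ refers to this norm for vectors and matrices.

**(a) General mixtures of discrete distributions.** The rows $A(i)$ of $A\in\{0,1\}^{m\times n}$ are partitioned into $k\ge2$ clusters $U_r$, and $\mathcal C(i)$ is the cluster of row $i$. The entries are independent, and $\mathbb EA(i)=\mu_{\mathcal C(i)}\in[0,\sigma^2]^n$. We write
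$$E=A-\mathbb EA,\qquad \Delta_{rr'}=\|\mu_r-\mu_{r'}\|,\qquad \Delta=\min_{r\ne r'}\Delta_{rr'},\qquad s=w_{\min}m=\min_r|U_r|.$$

**(b) Special case: B-SBM.** Each $U_r$ has a right cluster $V_r\subseteq[n]$, and $\mu_r$ equals $p$ on $V_r$ and $q$ elsewhere, with $p,q\le1/2$. As in [2], right clusters may overlap. Here $\sigma^2=2\max\{p(1-p),q(1-q)\}$ and $\Delta^2=(p-q)^2\Delta_V$, where $\Delta_V=\min_{r\ne r'}|V_r\triangle V_{r'}|$.

Besides scalar concentration and the Weyl and Davis–Kahan theorems, we use three standard facts.

* **(F1)** [12] W.h.p., $\|E\|^2\lesssim\sigma^2N+\log N$.
* **(F2)** (Matrix Bernstein [13].) Let $S_i$ be independent centered matrices with both dimensions at most $N$ and $\|S_i\|\le R$. Suppose $\sum\mathbb ES_iS_i^\top$ and $\sum\mathbb ES_i^\top S_i$ have norm at most $v$. Then $\|\sum S_i\|\lesssim\sqrt{vx}+Rx$ with probability at least $1-2Ne^{-x}$.
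* **(F3)** Let $v_i$ be at most $N$ independent vectors, of dimension at most $N$, with entries in $[-1,1]$. Suppose $R\ge1$ and $\mathbb P(\|v_i\|^2>R)\le N^{-20}$, and put $\Sigma=\sum\mathbb Ev_iv_i^\top$. Then w.h.p. $\|\sum v_iv_i^\top-\Sigma\|\lesssim\sqrt{R\|\Sigma\|\log N}+R\log N$. This is (F2) applied to the outer products of the truncated vectors.

## 3 Mitra's algorithm

We use the formulation of [3], in which $k$-means returns an optimal partition.

**Centers.** Compute the best rank-$k$ approximation $A^{(k)}$ of the input and apply $k$-means to its rows. For each part $\hat U_r$, return the average $\hat\mu_r$ of the original rows in that part.

**Assignment.** Label each row by its nearest center $\hat\mu_r$.

**Overall algorithm.** Split the rows into two halves. Run Centers on each half, and use the result to run Assignment on the other. Match the two labelings by matching the centers.

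The *SVD-free variant* applies $k$-means directly to the rows of the input.

A split is *fair* if it is independent of the entries and each half contains $|U_r|/2$ rows of each $U_r$, up to an error of $\min\{|U_r|/6,\ 3\sqrt{|U_r|\log N}\}$. Halving every cluster is fair. By Hoeffding's inequality, the uniformly random split of [1] is fair w.h.p. once $s\ge C\log N$.

## 4 Main results

### 4.1 The general case

Below, $C$ is a sufficiently large absolute constant and $c$ a sufficiently small one.

**Theorem 1 (General case).** *Suppose the split is fair and $\Delta^2\ge C\sigma^2\log^2N/w_{\min}$. W.h.p., both of the following implications hold.*

*(a) If $\|E\|^2\le c\,w_{\min}m\Delta^2/\sqrt k$, then Mitra's algorithm clusters $A$ exactly.*

*(b) If $\|E\|^2\le c\,w_{\min}m\Delta^2$, then the SVD-free variant clusters $A$ exactly.*

**Remark 1.** Part (b) is in the spirit of [9] and is included for comparison. Seif and Chen also assume $m\sigma^2\gtrsim1$ and leave open whether this can be avoided. The next lemma shows that their other conditions already imply it.

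**Lemma 1 (Density).** *If $s\ge2$, $\Delta^2\ge C\sigma^2\log N$ and $s\sigma^2<1$, then w.h.p. $\|E\|^2>s\Delta^2/16$.*

For a partition of the rows, let $\nu(i)$ be the average of $\mu_{\mathcal C(i')}$ over the rows $i'$ in the part containing $i$. We call this the *noiseless center* of the part.

**Lemma 2 (Centers).** *Suppose $s\sigma^2\ge1/3$ and $\Delta^2\ge C\sigma^2\log^2N$. W.h.p., if $\|E\|^2\le cs\Delta^2$, then every optimal $k$-means partition of $A^{(k)}$ satisfies*
$$\sum_i\|\mu_{\mathcal C(i)}-\nu(i)\|^2\lesssim\frac{\|E\|^4}{\Delta^2}\sum_r\frac1{|U_r|}.\tag{2}$$
*For $k$-means on $A$ itself, the left side is zero.*

### 4.2 Implications for B-SBM

**Corollary 1 (Special case: B-SBM).** *With a fair split, Mitra's algorithm is exact w.h.p. if*
$$\frac{(p-q)^2}{\sigma^2}\ge C\,\frac{\sqrt k\,(m+n)+m\log^2N}{w_{\min}m\Delta_V}.$$

*Proof.* The hypothesis gives $n\sigma^4\ge\Delta^2\ge C\sigma^2\log^2N/w_{\min}$. Hence (F1) reads $\|E\|^2\lesssim\sigma^2N$, and Theorem 1(a) applies. ∎

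### 4.3 A matching lower bound

**Theorem 2 (Lower bound).** *For every large $k\equiv3\pmod 8$ there is a B-SBM with $q=0$, $m\asymp n\le k^{O(1)}$, $\sigma^2\min\{m,n\}\ge k$ and*
$$\frac{(p-q)^2}{\sigma^2}\gtrsim\frac{\sqrt k}{\log^8k}\cdot\frac{m+n}{w_{\min}m\Delta_V},\tag{3}$$
*such that, for any fair split, the following hold with probability $1-o(1)$ as $k\to\infty$.*

*(a) $\|E\|^2\lesssim w_{\min}m\Delta^2\,\log^8k/\sqrt k$.*

*(b) In each half, Mitra's algorithm gives one label to all the rows of two different clusters.*

*(c) The SVD-free variant clusters $A$ exactly.*

**Remark 2.** By (3), $\Delta^2$ exceeds $\sigma^2/w_{\min}$ by more than any power of $\log N$, so the instance meets the side conditions of [3]. The optimal exponent of $k$ is therefore $1/2$ in both Theorem 1 and Corollary 1 of [3]. Mitra [1] allows approximate $k$-means. Since an optimal solution is also an approximate one, Theorem 2 limits every analysis that uses only the approximation ratio.

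**Remark 3.** A gap of $\log^8k$ remains. The instance is sparse and unbalanced, and we do not settle whether dense or balanced models allow a smaller factor.

## 5 Proofs

### 5.1 Proof of Lemma 1 (Density)

We have $\sigma^2<1/2$ and $\Delta_{rr'}^2\le\sigma^2(\|\mu_r\|_1+\|\mu_{r'}\|_1)$. So some mean has $\ell_1$ norm at least $\Delta^2/(2\sigma^2)$. By Chernoff's bound, a row with this mean has at least $\Delta^2/(4\sigma^2)$ ones w.h.p. Each of them contributes at least $1/4$ to $\|E(i)\|^2$. Hence $\|E\|^2\ge\Delta^2/(16\sigma^2)>s\Delta^2/16$. ∎

### 5.2 Proof of Lemma 2 (Centers)

Notation: write $X=A^{(k)}=A\Pi$, where $\Pi$ is an orthogonal projection, and let $x_i$ be the rows of $X$. Put
$$y_r=\mathbf 1_{U_r}/|U_r|,\qquad \bar a_r=A^\top y_r,\qquad \bar x_r=X^\top y_r,\qquad \xi_i=x_i-\bar x_{\mathcal C(i)}.$$
Let $P$ project onto the span of the $y_r$. The matrix with rows $\xi_i$ is $\Xi=(I-P)E\Pi$, so $\|\Xi\|\le\|E\|$.

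Since $\mathbb EA$ has rank at most $k$, we have $\|A-X\|\le\|E\|$. Thus $R=AA^\top-XX^\top$ has norm at most $\|E\|^2$. With $\rho=\|E\|/\sqrt s\le\sqrt c\,\Delta$,
$$\|\bar a_r-\mu_r\|\le\rho,\qquad\|\bar x_r-\mu_r\|\le2\rho,\qquad\|\bar x_r-\bar x_{r'}\|\ge0.9\Delta_{rr'}.\tag{4}$$

**Step 1: the pull of one row toward another cluster.** Let $\eta_i=\max_r|e_i^\top Ry_r|$. We claim that for all $i\in U_r$ and all $r'$,
$$\langle\xi_i,\bar x_{r'}-\bar x_r\rangle\le0.1\Delta_{rr'}^2+20\eta_i^2/\Delta^2.\tag{5}$$
Assume $r'\ne r$. The left side equals $(e_i-y_r)^\top(AA^\top-R)(y_{r'}-y_r)$. The contribution of $R$ is at most $2\eta_i+2\rho^2$. The contribution of $AA^\top$ is
$$\langle E(i),f\rangle-\frac{\|E(i)\|^2}{|U_r|}-\langle E^\top y_r,\bar a_{r'}-\bar a_r\rangle,\qquad f=\bar a_{r'}-\bar a_r+\frac{E(i)}{|U_r|}.$$
The last inner product is at most $2\rho\Delta_{rr'}$ in absolute value.

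The vector $f$ is independent of $E(i)$, and $\|f\|\le2\Delta_{rr'}$. By Chernoff's bound, w.h.p. $\|f\|_\infty\lesssim\sigma^2+(\log N)/s\lesssim\sigma^2\log N$. Bernstein's inequality gives, w.h.p. for all $i$ and $r'$,
$$|\langle E(i),f\rangle|\lesssim\sigma\|f\|\sqrt{\log N}+\sigma^2\log^2N.$$
So all terms other than $2\eta_i$ sum to at most $\Delta_{rr'}^2/20$. Finally, $2\eta_i\le\Delta^2/20+20\eta_i^2/\Delta^2$, which proves (5).

**Step 2: comparison with the true partition.** Let $\hat P$ project onto the span of the indicators of the optimal parts. It is symmetric and stochastic, and has trace $k$. Put
$$T=\sum_{i,i'}\hat P_{ii'}\Delta^2_{\mathcal C(i)\mathcal C(i')}=2\sum_i\|\mu_{\mathcal C(i)}-\nu(i)\|^2.$$
The true partition has cost $\|\Xi\|_F^2$. The optimal cost is $\frac12\sum\hat P_{ii'}\|x_i-x_{i'}\|^2$, which expands to
$$\frac12\sum\hat P_{ii'}\|\bar x_{\mathcal C(i)}-\bar x_{\mathcal C(i')}\|^2-2\sum\hat P_{ii'}\langle\xi_i,\bar x_{\mathcal C(i')}-\bar x_{\mathcal C(i)}\rangle+\|\Xi\|_F^2-\|\hat P\Xi\|_F^2.$$
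By optimality, (4) and (5),
$$0.2\,T\le\frac{40}{\Delta^2}\sum_i\eta_i^2+\|\hat P\Xi\|_F^2.$$
Since $\Xi=(I-P)\Xi$,
$$\|\hat P\Xi\|_F^2\le\|E\|^2\big(k-\operatorname{tr}\hat PP\big)=\|E\|^2\sum_r\frac1{|U_r|}\sum_{i\in U_r,\ i'\notin U_r}\hat P_{ii'}\le\frac{\|E\|^2\,T}{s\Delta^2}\le cT.$$
Also $\sum_i\eta_i^2\le\sum_r\|Ry_r\|^2\le\|E\|^4\sum_r|U_r|^{-1}$. This proves (2). Without the SVD, the same argument applies with $\Pi=I$ and $R=0$, and gives $T=0$. ∎

### 5.3 Proof of Theorem 1

A fair split forces $s\ge2$, so by Lemma 1 we may assume $s\sigma^2\ge1$. Each half has clusters of size at least $s/3$ and noise of norm at most $\|E\|$. In both (a) and (b), Lemma 2 therefore bounds the left side of (2) by $10^{-5}s\Delta^2$.

It follows that each $\mu_r$ is within $0.01\Delta$ of a noiseless center, which matches the parts to the clusters. A misplaced row contributes at least $(0.99\Delta)^2$ to (2), so $|\hat U_r|\ge s/4$. Therefore
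$$\|\hat\mu_r-\mu_r\|\le0.01\Delta+2\|E\|/\sqrt s\le0.1\Delta.$$
W.h.p. all column sums are $O(m\sigma^2+\log N)$, so $\|\hat\mu_r\|_\infty\lesssim\sigma^2\log N/w_{\min}$.

We finish as in [3, Lemma 2]. Let $a$ be a fresh row with mean $\mu_r$, and let $f=\hat\mu_r-\hat\mu_{r'}$ for $r'\neq r$, so that $\|f\|\ge0.8\Delta$. By Bernstein's inequality, w.h.p.
$$\|a-\hat\mu_{r'}\|^2-\|a-\hat\mu_r\|^2\ge\tfrac34\|f\|^2-O\Big(\sigma\|f\|\sqrt{\log N}+\frac{\sigma^2\log^2N}{w_{\min}}\Big)>0.$$
Both sets of centers are within $0.1\Delta$ of the means, so they are matched correctly. ∎

### 5.4 The instance for Theorem 2

The idea is to tune three families of directions to the same squared singular value $d$: the noise in the rows of a small "victim" cluster, the noise in a set of "hook" columns, and about $k/8$ weak signal directions. The rank-$k$ cutoff falls inside this group, so the SVD keeps mixtures of the three. A victim row with a one in a hook column is then pulled toward a cluster associated with that hook, and $k$-means disperses the victim.

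**Parameters.** Let $k=8\ell+3$, $L=\log\ell$ and $p=\ell^{-K}$, where $K$ is a large constant. Let $\ell'$ be the least power of two exceeding $4\ell+1$. Let $n_0$ be $L^2/p^2$ rounded up to a multiple of $2\ell'$. Put
$$d=n_0p(1-p),\quad j=\Big\lceil\frac L{\ell p}\Big\rceil,\quad s_0=\Big\lceil\frac{\sqrt\ell}{L^8p}\Big\rceil,\quad s_{\rm a}=\Big\lceil\frac{L\sqrt\ell}p\Big\rceil,\quad t=\Big\lceil\frac{\sqrt\ell}{L^{5/2}}\Big\rceil.$$
Define $b$ and $d'$ by
$$d'=\tfrac12p(1-p)(n_0+t^2b),\qquad d'+\tfrac14p^2bs_{\rm a}(t^2-t)=d.\tag{6}$$
Then $t^2b=o(n_0)$ and $d'\sim d/2$. Let $\bar b$ be $b$ rounded up to a multiple of $\ell'$.

All asymptotics are as $\ell\to\infty$, and implied constants may depend on $K$. We write $O^*(x)$ for a quantity of norm at most $\ell^{C'}x$ for large $\ell$, where $C'$ does **not** depend on $K$. This notation is used finitely many times. We can therefore fix $K$ so large that every $O^*(\sqrt p)$ below is at most $1/\ell$. In particular, $O^*(1)=o(\sqrt d)$.

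**Clusters.** The columns consist of a set $\mathcal B$ of size $n_0$, hook sets $\mathcal H_{g,\pm1}$ of size $j$ for $g\in[\ell]$, and four code blocks described below. These sets are disjoint. In the following table, $g\in[\ell]$ and $u,v\in\{\pm1\}$. Each cluster has twice its nominal number of rows.

| Cluster | Nominal size $s_r$ | Right cluster $V_r$ |
|---|---|---|
| victim $U_0$ | $s_0$ | $\mathcal B$ and all hooks |
| decoy $U_1$ | $s_{\rm a}$ | half of $\mathcal B$ |
| sink $U_2$ | $n_0$ | all hooks |
| attractor $(g,u,v,{\rm a})$ | $s_{\rm a}$ | half of each code block |
| helper $(g,u,v,{\rm h})$ | $t^2s_{\rm a}$ | half of each code block, and $\mathcal H_{g,uv}$ |

We call the attractors and helpers *gadget clusters*. In each code block, a gadget cluster has a tag that determines its half. Halves with different tags share exactly a quarter of the block. Such halves are obtained from the nonconstant rows of a Hadamard matrix of order $\ell'$.

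| Block | Size | Tag of $(g,u,v,\tau)$ |
|---|---|---|
| 1 | $n_0/2$ | $(g,u,\tau)$ |
| 2 | $n_0/2$ | $(g,v,\tau)$ |
| 3 | $\bar b$ | $(g,u,v)$ |
| 4 | $(t^2-1)\bar b$ | $(g,u,v)$ if $\tau={\rm a}$; a common tag $*$ if $\tau={\rm h}$ |

We have $m\sim n\sim2n_0$, $w_{\min}m=2s_0$ and $\Delta_V\ge n_0/4$. Hence $\log N\asymp L$ and, by (F1), w.h.p.
$$\Delta_{rr'}^2\asymp L^2\quad(r\ne r'),\qquad\|E\|^2\lesssim d\sim L^2/p.\tag{7}$$
Since $ps_0\sim\sqrt\ell/L^8$, this gives (3) and part (a). Part (c) follows from Theorem 1(b).

It remains to prove (b). From now on, $A$ denotes one half of the data and $U_r$ its clusters, so $|U_r|=s_r+O(\sqrt{s_rL})$. We keep the notation of Section 5.2.

**Lemma 3 (Projected data).** *With probability $1-o(1)$, the following hold.*

*(i) All but $O(1/(pL))$ victim rows $i$ have an attractor $r$ with $\langle\xi_i,\bar x_r-\bar x_0\rangle\gtrsim L^{5/2}$.*

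*(ii) The sum of $\|\xi_i\|^2$ over the decoy and gadget rows is $o(d)$. Every sink row has $\|\xi_i\|=O(\sqrt L)$.*

*(iii) The sink has two subsets, each of size $\asymp jd$, whose centroids in $X$ are at squared distance $\gtrsim1/j$.*

### 5.5 Proof of Lemma 3 (Projected data)

Each random estimate below holds with probability $1-o(1)$. A tilde denotes a matrix minus its expectation.

**Step 1: the Gram matrix.** Put the sink rows and the hook columns last, so that
$$A=\begin{pmatrix}B&H\\0&F\end{pmatrix}.$$
There are $O^*(1/p)$ non-sink rows. The rows of $H$ and $F$ have $O(L)$ ones, and the columns of $B$ and $H$ have $O^*(1)$ ones. In particular $\|H\|=O^*(1)$, and the claim about sink rows in (ii) holds.

Let $\Phi=(F^\top F)^{1/2}$ and $\Phi_0=(dI+n_0p^2\mathbf 1\mathbf 1^\top)^{1/2}$. By (F3), $\Phi^2-\Phi_0^2=O^*(p^{-1/2})$. Therefore
$$\|\Phi-\Phi_0\|\le\|\Phi^2-\Phi_0^2\|/\sqrt d=O^*(1).\tag{8}$$
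The matrix $F\Phi^{-1}$ has orthonormal columns. Through the isometry $\operatorname{diag}(I,F\Phi^{-1})$, which fixes the non-sink coordinates, we may replace $AA^\top$ by
$$G=\begin{pmatrix}BB^\top+HH^\top&H\Phi\\ \Phi H^\top&\Phi^2\end{pmatrix}.$$
Then $XX^\top$ corresponds to $QG$, where $Q$ projects onto the top $k$ eigenvectors of $G$. Smaller vectors and matrices are padded with zeros where needed.

Let $\chi_r=\mathbf 1_{U_r}/\sqrt{|U_r|}$. Let $n_{rr'}$ count the non-hook columns of $V_r\cap V_{r'}$, computed with $b$ in place of $\bar b$. On the non-sink rows, define
$$\Gamma=\sum_{r,r'}p^2\sqrt{s_rs_{r'}}\,n_{rr'}\chi_r\chi_{r'}^\top,\qquad\Theta=\sum_r\big(\sqrt{|U_r|/s_r}-1\big)\chi_r\chi_r^\top.$$
Let $\Lambda$ be diagonal with entry $p(1-p)n_{rr}$ on $U_r$. Then
$$\mathbb EBB^\top=(I+\Theta)\Gamma(I+\Theta)+\Lambda+O^*(p),\qquad\|\Theta\|\lesssim\sqrt{L/s_0},\qquad\|\Gamma\|=O^*(1/p).\tag{9}$$
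With $G_0=\operatorname{diag}(\Gamma+\Lambda,\Phi_0^2)$, another application of (F3) gives
$$G-G_0=O^*(p^{-1/2}).\tag{10}$$

**Step 2: the spectrum of $G_0$.** Vectors with zero sum on a single cluster are eigenvectors. Their eigenvalue is $d$ for the victim, $d/2$ for the decoy, and $d'$ for a gadget cluster. Zero-sum vectors on the hooks have eigenvalue $d$. The constant vector on the hooks has eigenvalue $\gg d$. The two eigenvalues on the span of $\chi_0,\chi_1$ are $\gtrsim p^2n_0s_0\gg d$.

Now consider the span of the $8\ell$ gadget vectors $\chi_r$. A code block of size $b'$ contributes $\frac14p^2b'(\zeta\zeta^\top+\sum_{\rm tags}\zeta_{\rm tag}\zeta_{\rm tag}^\top)$ to $\Gamma$. Here $\zeta_{\rm tag}$ is the sum of $\sqrt{s_r}\chi_r$ over the clusters with that tag, and $\zeta=\sum\zeta_{\rm tag}$.

The $2\ell$ *alternating* vectors $\sum_{u,v}uv\,\chi_{(g,u,v,\tau)}$ are orthogonal to $\zeta$, to $\zeta_*$, and to the tag vectors of blocks 1 and 2. The remaining terms act on every attractor–helper pair by
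$$\frac{p^2bs_{\rm a}}4\begin{pmatrix}t^2&t\\t&t^2\end{pmatrix}.$$
So the span of the alternating vectors is invariant. By (6), the unit vectors
$$w_g=\frac1{\sqrt8}\sum_{u,v}uv\,\big(\chi_{(g,u,v,{\rm h})}-\chi_{(g,u,v,{\rm a})}\big)$$
have eigenvalue exactly $d$. The other $\ell$ eigenvalues on this span are $d+(1+o(1))d/t$. On its $6\ell$-dimensional complement, blocks 1 and 2 alone give $\Gamma\succeq\frac14p^2n_0s_{\rm a}I$, so those eigenvalues are $\gg d$.

Thus exactly $7\ell+3=k-\ell$ eigenvalues of $G_0$ exceed $d$, and every eigenvalue other than $d$ is at distance at least $d/\ell$ from it. The eigenspace of $d$ has projector
$$P_d=P_0+P_H+WW^\top.$$
Here $P_0$ and $P_H$ project onto the zero-sum vectors on the victim and on the hooks, and $W=[w_1,\dots,w_\ell]$.

Let $P_d'$ be the spectral projector of $G$ for the eigenvalues within $\|G-G_0\|$ of $d$. By (10) and Davis–Kahan, $P_d'-P_d=O^*(\sqrt p)$. Both $(G-dI)P_d'$ and $P_d(G-dI)$ are $O^*(p^{-1/2})$. Consequently,
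$$(G-dI)P_d'=P_d(G-dI)P_d+O^*(1).\tag{11}$$

**Step 3: splitting the eigenvalue $d$.** Let $B_0,H_0$ be the victim rows of $B,H$. Define
$$h_g=\frac{\mathbf 1_{\mathcal H_{g,1}}-\mathbf 1_{\mathcal H_{g,-1}}}{\sqrt{2j}},\qquad J=[h_1,\dots,h_\ell],$$
$$Z=P_0(\tilde B_0\tilde B_0^\top-dI)P_0,\qquad Y=\sqrt d\,P_0\tilde H_0P_H,$$
$$\omega=\sqrt{dps_0L},\qquad\beta=pt\sqrt{djs_{\rm a}}\sim L^2\omega.$$
Applying (F3) to the columns of $\tilde B_0$ and the rows of $\tilde H_0$ gives $\|Z\|,\|Y\|\lesssim\omega$. We claim that
$$(G-dI)P_d'=\beta(JW^\top+WJ^\top)+Z+Y+Y^\top+\mathcal E,\qquad\|\mathcal E\|\lesssim L\sqrt d,\qquad P_0\mathcal E=O^*(1).\tag{12}$$
By (11), it suffices to check six blocks. We use $HH^\top=O^*(1)$ and, from (8), $\Phi P_H=\sqrt dP_H+O^*(1)$.

* *Victim–victim and victim–hook.* These equal $Z+O^*(1)$ and $Y+O^*(1)$, because $P_0$ annihilates the means.
* *Victim–$W$.* This is $O^*(1)$, because victim and gadget rows share no non-hook column.
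* *Hook–hook.* This is $P_H(\tilde F^\top\tilde F-dI)P_H$, which is $O(L\sqrt d)$ by (F3).
* *Hook–$W$.* Direct calculation gives $\sqrt d\,\mathbb EH^\top w_g=\beta h_g+O^*(1)$. Also $\mathbb E\|\tilde H^\top W\|_F^2\le2\ell jp\lesssim L$, so $\|\tilde H^\top W\|\le L$ by Markov's inequality.
* *$W$–$W$.* Since $\Gamma W=(d-d')W$, (9) gives $W^\top\mathbb E[BB^\top]W-dI=O(d\sqrt{L/s_0})+O^*(1)=O(\sqrt d)$. The entries of $W$ are at most $\sqrt p$ in absolute value, and the column sums of $B$ have fourth moment $O^*(1)$. So each entry of $W^\top BB^\top W$ has variance $O^*(np^2)=O^*(1)$. By Chebyshev's inequality, this block fluctuates by $O^*(1)$.

This proves (12). Its right side is $\beta(JW^\top+WJ^\top)+O(\omega)$, and the leading term has exactly $\ell$ positive eigenvalues, all equal to $\beta$. Hence
$$Q=Q_++\Psi\Psi^\top,$$
where $Q_+$ belongs to the top $k-\ell$ eigenvalues of $G$, and $\Psi$ is an orthonormal basis for the next $\ell$ eigenvectors. By Weyl and Davis–Kahan, we can choose $\Psi$ so that
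$$\Psi=\frac{J+W}{\sqrt2}+O(L^{-2}),\qquad(G-dI)\Psi=\Psi\Omega,\qquad\Omega=\beta\big(I+O(L^{-2})\big).\tag{13}$$

**Step 4: the victim rows of $\Psi$.** Put $\Psi_0=P_0\Psi$ and $J_\perp=P_H-JJ^\top$. Equations (12) and (13) give
$$\Psi_0\Omega=Z\Psi_0+YJJ^\top\Psi+YJ_\perp\Psi+O^*(1),\qquad J_\perp\Psi\Omega=J_\perp Y^\top\Psi_0+O(L\sqrt d).$$
Write $\Psi_0=\Psi'+\Psi''$, where
$$\Psi'=\sum_{\kappa\ge0}Z^\kappa YJ\,(J^\top\Psi)\,\Omega^{-\kappa-1}$$
solves $\Psi'\Omega=Z\Psi'+YJJ^\top\Psi$. Since $\|Z\|=o(\beta)$, we obtain
$$\begin{aligned}\beta\|\Psi''\|_F&\lesssim\omega\|J_\perp\Psi\|_F+O^*(1),\\ \beta\|J_\perp\Psi\|_F&\lesssim\|J_\perp Y^\top\Psi'\|_F+\omega\|\Psi''\|_F+L\sqrt{\ell d}.\end{aligned}\tag{14}$$

*The remainder $\Psi''$.* Condition on $Z$, which is independent of $H_0$. Let $M_\kappa=\tilde H_0^\top Z^\kappa P_0\tilde H_0$, so that $J_\perp Y^\top Z^\kappa YJ=d\,J_\perp M_\kappa J$. The expectation of $M_\kappa$ is a multiple of the identity, so $J_\perp(\mathbb EM_\kappa)J=0$.

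Distinct entries in a row of $M_\kappa$ are uncorrelated, because the columns of $\tilde H_0$ are independent and centered. Their variances are $O(p^2s_0\|Z\|^{2\kappa})$ off the diagonal and $O(ps_0\|Z\|^{2\kappa})$ on it. There are $O(L/p)$ hooks, so
$$\mathbb E\|J_\perp M_\kappa J\|_F^2\lesssim\ell Lps_0\|Z\|^{2\kappa}.$$
Now $\|J_\perp Y^\top\Psi'\|_F\le d\sum_\kappa(2/\beta)^{\kappa+1}\|J_\perp M_\kappa J\|_F$, and this upper bound has expectation $O(\sqrt{\ell d}\,\omega/\beta)$. By Markov's inequality it is at most $\sqrt{\ell d}$. Solving (14) gives
$$\beta\|\Psi''\|_F\lesssim\sqrt{\ell d}/L.$$
Let $\theta=\sqrt{d/(2j)}$. It follows that $\beta\|e_i^\top\Psi''\|\le\theta/10$ for all but $O(\ell j/L^2)=O(1/(pL))$ victim rows.

*The main term $\Psi'$.* Let $S_{ig}$ be the number of ones of victim row $i$ in $\mathcal H_{g,1}$ minus the number in $\mathcal H_{g,-1}$. Then $YJ=\theta P_0S$.

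For a fixed unit vector $z$, the vector $z^\top S$ is a sum of independent centered vectors of norm at most 1 and total variance $O(L)$. By (F2), $\|z^\top S\|\lesssim L+\kappa$ except with probability $N^{-20}e^{-\kappa}$. Apply this in the directions $e_i$, $y_0$ and $Z^\kappa e_i$, for all $i$ and $\kappa$. With (13), we get for every victim row
$$\beta\,e_i^\top\Psi'\,\Psi^\top W=\tfrac12\theta\,e_i^\top S+O(\theta/L).$$
Here the terms with $\kappa\ge1$ contribute at most $\theta\sum_{\kappa\ge1}(L+\kappa)\,O(L^{-2})^\kappa=O(\theta/L)$.

For each $g$, independently, $\mathbb P(S_{ig}\ne0)\ge2jp(1-p)^{2j-1}\ge L/\ell$. So a row of $S$ vanishes with probability at most $1/\ell$. By Markov's inequality, at most $1/(pL)$ rows vanish. Since $S$ has integer entries, all but $O(1/(pL))$ victim rows $i$ have some $g$ with
$$|e_i^\top\Psi_0\Psi^\top w_g|\ge\frac{\theta}{4\beta}.\tag{15}$$

**Step 5: the three claims.** We have $P_0Q_+=O^*(\sqrt p)$, $G=O^*(1/p)$, $\Omega=O^*(p^{-1/2})$ and $\Psi=P_d\Psi+O^*(\sqrt p)$. Hence
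$$P_0QG=d\,\Psi_0\Psi^\top P_d+O^*(p^{-1/2}).$$
For an attractor $r=(g,u,v,{\rm a})$, we have $\|y_r-y_0\|\le\sqrt p$ and $P_d(y_r-y_0)=-uv\,w_g/\sqrt{8|U_r|}$. So for victim rows $i$,
$$\langle\xi_i,\bar x_r-\bar x_0\rangle=e_i^\top P_0QG(y_r-y_0)=-\frac{uv\,d}{\sqrt{8|U_r|}}\,e_i^\top\Psi_0\Psi^\top w_g+\epsilon_{ir},$$
where $\sum_{i,r}\epsilon_{ir}^2=O^*(1)$. Discard the $O^*(1)$ rows having some $|\epsilon_{ir}|>1$. For a remaining row satisfying (15), choose the sign $uv$ that makes the main term positive. That term is then
$$\gtrsim\frac{d\theta}{\beta\sqrt{s_{\rm a}}}\asymp\frac d{pjts_{\rm a}}\asymp L^{5/2}.$$
This proves (i).

For (ii), let $P_-$ project onto the vectors supported on the decoy and gadget rows with zero sum on each cluster. These lie in eigenspaces of $G_0$ with eigenvalues $\sim d/2$, so $P_-Q=O^*(\sqrt p)$ by Davis–Kahan. The sum in (ii) equals
$$\operatorname{tr}(P_-QGQP_-)\le k\|G\|\,\|P_-Q\|^2=O^*(1).$$

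For (iii), let $I_\pm$ be the set of sink rows with $\pm(Fh_1)_i>0$. By Chernoff's bound, $|I_\pm|\sim n_0jp\sim jd$. Put $\phi=\mathbf 1_{I_+}/|I_+|-\mathbf 1_{I_-}/|I_-|$. Then $\|\phi\|\asymp(jd)^{-1/2}$ and $\langle\phi,Fh_1\rangle\ge\sqrt{2/j}$.

The first column of $\Psi$ corresponds to a unit vector $\psi$ in the column space of $X$. By (8) and (13), its sink part is $Fh_1/\sqrt{2d}+o(1)$. The nonzero eigenvalues of $XX^\top$ exceed $d$, so
$$\|X^\top\phi\|^2\ge d\langle\phi,\psi\rangle^2\gtrsim1/j.\qquad∎$$

### 5.6 Proof of Theorem 2(b)

Fix any optimal $k$-means partition of $X$. Each part has a noiseless center $\nu$, a returned center $\hat\mu$, and a $k$-means center $z=\Pi\hat\mu$. By optimality, each row is in a part whose $k$-means center is nearest to it.

**Step 1: each non-victim cluster has an accurate center.** By (7), Lemma 2 applies and gives
$$\sum_i\|\mu_{\mathcal C(i)}-\nu(i)\|^2\lesssim\frac{d^2}{L^2}\Big(\frac1{s_0}+\frac k{s_{\rm a}}\Big)\lesssim s_{\rm a}.\tag{16}$$
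Call a part *near* $r$ if $\|\nu-\mu_r\|\le\Delta/3$. A part is near at most one cluster. By (16), only $O(s_{\rm a}/L^2)$ rows lie in a part that is not near their own cluster. So each of the $k-1$ non-victim clusters has a near part. At most one of them has two, and none has more.

For $r\ne0$, choose a near part $\hat U_r$ containing at least a third of $U_r$. By (16), $\sum_{r\ne0}\|\nu_r-\mu_r\|^2=O(1)$. Hence $\hat\mu_r-\mu_r=O(1)$ and $\delta_r:=z_r-\bar x_r=O(1)$. More precisely,
$$\|\delta_r\|\le\|\nu_r-\mu_r\|+\|E\|\,\Big\|\frac{\mathbf 1_{\hat U_r}}{|\hat U_r|}-y_r\Big\|=\|\nu_r-\mu_r\|+\|E\|\sqrt{\frac{|\hat U_r\triangle U_r|}{|\hat U_r|\,|U_r|}}.$$
Over the attractors, $\sum|\hat U_r\triangle U_r|=O(s_{\rm a})$, because at most one of them has a second near part. Therefore
$$\sum_{\text{attractors }r}\|\delta_r\|^2\lesssim1+d/s_{\rm a}=O(1).\tag{17}$$

**Step 2: every part contains $O(1/(p\sqrt L))$ victim rows.** By (17) and $\|\Xi\|^2\lesssim d$, only $O(d/L^4)=O(1/(pL^2))$ rows have $|\langle\xi_i,\delta_r\rangle|>L^2$ for some attractor $r$. Call a victim row *good* if it is not one of these and it satisfies Lemma 3(i). A good row and its attractor $r$ satisfy
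$$\|\xi_i\|^2-\|x_i-z_r\|^2=2\langle\xi_i,\bar x_r-\bar x_0\rangle+2\langle\xi_i,\delta_r\rangle-\|z_r-\bar x_0\|^2\gtrsim L^{5/2}.$$
The same lower bound holds with $z_r$ replaced by the center $z$ of the row's own part. On the other hand, if $\vartheta$ is the unit vector along $z-\bar x_0$, then
$$\|\xi_i\|^2-\|x_i-z\|^2\le\langle\xi_i,\vartheta\rangle^2.$$
Since $\sum_i\langle\xi_i,\vartheta\rangle^2\lesssim d$, each part has $O(d/L^{5/2})=O(1/(p\sqrt L))$ good rows. Only $O(1/(pL))$ victim rows are not good.

**Step 3: only $\hat\mu_1$ lies within $\Delta/10$ of $\mu_1$.** Suppose that the returned center of another part $\hat U'$ also does. Then $\hat U'$ is the one part not chosen in Step 1, and its $k$-means center $z'$ is within $\Delta/9$ of $\bar x_1$. By (4) and Lemma 3(ii), all sink rows then lie in $\hat U_2$.

Replace the two centers $z_1,z'$ by the single center $\bar x_1$. We show that the cost of the rows in $\hat U_1\cup\hat U'$ rises by only $o(d)$.

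* A decoy row now costs $\|\xi_i\|^2$.
* A row $i$ of a gadget cluster $r$ was at least as close to $z_1$ or $z'$ as to $z_r$. So $\|x_i-\bar x_1\|\le\|\xi_i\|+2\Delta/9$. With (4), this forces $\|\xi_i\|\ge\Delta/3$, so the row now costs at most $4\|\xi_i\|^2$.
* Let $I$ be the set of victim rows in either one of the two parts, and let $z$ be that part's old center. By Step 2, their cost rises by at most
$$2\|z-\bar x_1\|\,\Big\|\sum_{i\in I}(x_i-\bar x_1)\Big\|\lesssim L\big(|I|L+\sqrt{|I|d}\big)=o(d).$$

The first two contributions total $o(d)$ by Lemma 3(ii).

One center is now free. One of the two centroids in Lemma 3(iii) is at squared distance $\gtrsim1/j$ from $z_2$. Placing the free center there lowers the cost by $\gtrsim jd\cdot(1/j)=d$. This contradicts optimality.

**Step 4: Assignment merges the victim and the decoy.** Let $a$ be a victim or decoy row of the other half, with mean $\mu\in\{\mu_0,\mu_1\}$. For a returned center $\hat\mu$, put $f=\hat\mu-\mu_1$. Then
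$$\|a-\hat\mu\|^2-\|a-\mu_1\|^2=\|f\|^2-2\langle a-\mu,f\rangle-2\langle\mu-\mu_1,f\rangle.\tag{18}$$
By independence and Hoeffding's inequality, w.h.p. $|\langle a-\mu,f\rangle|\lesssim\sqrt L\,\|f\|$ for all such rows and centers.

The vector $\mu_0-\mu_1$ equals $p$ on $V_0\setminus V_1$ and is zero elsewhere. Only victim rows have ones in $\mathcal B\setminus V_1$, and w.h.p. each has at most $2d$ of them. By Step 2, $f$ is nonzero on at most
$$2\ell j+O\big(d/(p\sqrt L)\big)=O(n_0/\sqrt L)$$
columns of $V_0\setminus V_1$. Cauchy–Schwarz gives $|\langle\mu_0-\mu_1,f\rangle|\lesssim L^{3/4}\|f\|$.

Thus (18) equals $\|f\|^2+O(L^{3/4}\|f\|)$. For $\hat\mu_1$, Step 1 gives $\|f\|=O(1)$, so this is $O(L^{3/4})$. For every other center, Step 3 gives $\|f\|\gtrsim L$, so it is $\gtrsim L^2$.

Every victim row and every decoy row of the other half is therefore assigned to $\hat\mu_1$. The same argument applies with the halves exchanged. ∎
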